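# One Sample or Two? Sharp Risk Bounds for DPP-Nyström Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström landmarks drawn from a determinantal point process (DPP) have strong guarantees for approximating a kernel matrix. We ask how many of them kernel ridge regression needs, as a function of the effective dimension $d$. For a single sample the answer is superlinear: keeping the expected root risk within a factor $1+\varepsilon$ takes $(\frac{2}{3\sqrt3}+o(1))\,d^{3/2}/\varepsilon$ landmarks in the worst case. With $o(d^{3/2})$ landmarks, the selected columns can be nearly orthogonal to a signal that full regression learns almost perfectly. Dividing the budget between *two independent samples* from the same DPP lowers the requirement to $O(d/\varepsilon)$. This order is optimal for every selection rule, and it removes the logarithm from the bound for ridge leverage scores. The proof rests on a superposition theorem: the union of two independent DPPs with marginal kernel $P$ contains an exact sample of the DPP with marginal kernel $2P-P^2$.

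## 1 Introduction

Kernel ridge regression on $N$ points requires solving a linear system in the $N\times N$ kernel matrix $K$. The Nyström method [21] reduces this cost by restricting the predictor to the span of $c\ll N$ columns, the *landmarks*. Its usefulness depends on how small $c$ can be before the statistical risk deteriorates.

For a regularization parameter $\gamma$, the natural scale for $c$ is the effective dimension $d=\operatorname{tr}K(K+N\gamma I)^{-1}$. Following Bach's analysis of uniform sampling [3], it was shown that $O(\frac d\varepsilon\log\frac d\varepsilon)$ landmarks drawn by ridge leverage scores preserve the risk up to a factor $1+\varepsilon$ [1, 19]. Randomly pivoted Cholesky now has spectral guarantees with $O(d\log d)$ landmarks [12]. The logarithm can be removed by deterministic barrier methods [4, 8], which process the whole matrix for a prescribed $\gamma$.

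Determinantal sampling [5] selects a set $C$ of size $c$ with probability proportional to $\det K_{C,C}$. It uses neither $\gamma$ nor leverage scores. Li, Jegelka and Sra [17] found that it outperforms leverage scores in regression experiments. For the ratio $\Phi(C)$ of the Nyström risk to the full risk, they proved

$$
\mathbb E\sqrt{\Phi(C)}\le 1+\frac{c+1}{N\gamma}\,\frac{e_{c+1}(K)}{e_c(K)},\tag{1.1}
$$

where $e_j(K)$ is the $j$-th elementary symmetric polynomial of the eigenvalues. Fanuel, Schreurs and Suykens [13] gave the analogue for samples of random size. In both bounds the excess term is the expected trace error divided by $N\gamma$, which yields no landmark count in terms of $d$. For example, if $K=I_N$ and $N\to\infty$ with $c$ and $d$ fixed, the excess term tends to $d$. We determine the landmark count for one sample and for two.

First, we show that the factor $c+1$ in (1.1) can be replaced by $(1+o(1))\sqrt d$, and that this is sharp. We obtain the asymptotically exact worst case for every $c\ge d$. The resulting landmark count has order $d^{3/2}$, polynomially more than leverage scores need.

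Second, we show that the exponent $3/2$ also governs typical samples. Below this threshold there are problems, with $\gamma$ tuned to give nearly the best risk, on which *every* predictor in the span of the landmarks fails with high probability. Uniform sampling solves the same problems with $O(d\log d)$ landmarks.

Third, we show that running the same sampler twice removes the loss. The union of two independent samples of size $c/2\ge 2d$ satisfies

$$
\mathbb E\,\Phi\le 1+12\,d/c .
$$

For one sample of size $c$, the worst case of $\mathbb E\,\Phi$ is infinite. The union does better because it contains a DPP whose kernel has the form $K^2+tK$, the same form as the normal equations of Nyström regression.

The closest earlier negative result is that of Dereziński, Warmuth and Hsu [11]. They show that volume sampling can be poor for subsampling the *observations* of a least-squares problem, and they repair it by changing the distribution. Here all observations are used. Nouy and Michel [20] pool repeated DPP samples for weighted least squares, with bounds that retain logarithmic oversampling. Our superposition theorem is related in spirit to the identities of Forrester and Rains [14] for classical random matrix ensembles. It does not follow directly from the monotonicity of DPPs in their kernel [7, 18], since the DPP that it finds is larger than either sample.

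## 2 Background and Notation

Let $K$ be positive semidefinite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $u_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $J_m$ for the $m\times m$ all-ones matrix.

**The Nyström Method.** For a PSD matrix $M$ and $C\subseteq[N]$, define the residual

$$\Delta_C(M)=M-M_{\cdot,C}M_{C,C}^\dagger M_{C,\cdot}.$$

The Nyström approximation of $K$ is $\tilde K=K-\Delta_C(K)$. The residual satisfies

$$
w^\top\Delta_C(M)w=\min_{\operatorname{supp}\beta\subseteq C}(w-\beta)^\top M(w-\beta).\tag{2.1}
$$

At a minimizer, $r=w-\beta$ obeys $Mr=\Delta_C(M)w$ and $(Mr)_C=0$. By (2.1), $\Delta_C(M)$ is PSD, decreasing in $C$, and increasing and positively homogeneous in $M$.

**Kernel Ridge Regression.** We observe $y=z+\xi$, where $\xi$ has mean zero and covariance $\sigma^2I$. Put $g=N\gamma>0$. The predictor $\hat z=K(K+gI)^{-1}y$ has risk

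$$
\mathcal R(K)=\frac1N\mathbb E_\xi\|\hat z-z\|^2=\frac{g^2}{N}\|(K+gI)^{-1}z\|^2+\frac{\sigma^2}{N}\operatorname{tr}K^2(K+gI)^{-2}.
$$

The two terms are the bias and the variance. A *problem* is a choice of $(N,K,\gamma,z,\sigma)$ with $\mathcal R(K)>0$, and $\Phi(C)=\mathcal R(\tilde K)/\mathcal R(K)$. The variance increases with each eigenvalue, so replacing $K$ by $\tilde K\preceq K$ cannot increase it. With $s_i=\lambda_i/(\lambda_i+g)$, we use the two usual degrees of freedom

$$d=\sum_i s_i,\qquad d_2=\sum_i s_i^2\le d .$$

**Determinantal Point Processes.** Under $\mathrm{DPP}(M)$, a set $C$ has probability $\det M_{C,C}/\det(I+M)$. The marginal kernel is $M(I+M)^{-1}$. Conditioning on $|C|=c$ gives $c\text{-DPP}(M)$. We assume throughout that $1\le c<\operatorname{rank}K$ for each sample size $c$, since a set of $\operatorname{rank}K$ independent columns already gives $\tilde K=K$. Put

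$$\rho_c=e_{c+1}(K)/e_c(K),$$

and let $t_c>0$ solve $\operatorname{tr}K(K+t_cI)^{-1}=c$. We use two known facts.

* **(F1)** The size of a sample from $\mathrm{DPP}(K/t_c)$ is a sum of independent Bernoulli variables with integer mean $c$. For such a sum, $c$ is both a mode [9] and a median [16].
* **(F2)** For $j\le c$, a sample of $j\text{-DPP}(K)$ can be coupled inside a sample of $c\text{-DPP}(K)$. Under a $c$-DPP, the indicators of distinct elements are negatively correlated [7, Section 4].

## 3 Risk of a Single DPP Sample

We start with the improvement of (1.1).

**Theorem 1 (One sample).** *If $C\sim c\text{-DPP}(K)$, then*

$$
\mathbb E\sqrt{\Phi(C)}\le 1+\Big(\sqrt{d_2}+3d_2^{1/4}+5\Big)\frac{\rho_c}{g}.
$$

*If $c\ge d$, then moreover $\rho_c/g\le (d-d_2)/(c-d_2)\le d/c$.*

The leading term is sharp, including its constant. Let $W(c,d)$ be the supremum of $\mathbb E\sqrt{\Phi(C)}-1$ over all problems of effective dimension at most $d$.

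**Theorem 2 (Worst case).** *As $d\to\infty$, uniformly over integers $c\ge d$,*

$$
W(c,d)=\big(1+O(d^{-1/4})\big)\,\psi(c,d),\qquad \psi(c,d)=\sup_{0\le x<d}\frac{\sqrt x\,(d-x)}{c-x}.
$$

*In particular, uniformly in $0<\varepsilon\le1$, the least $c\ge d$ with $W(c,d)\le\varepsilon$ is*

$$\Big(\frac{2}{3\sqrt3}+o(1)\Big)\frac{d^{3/2}}{\varepsilon}.$$

*The corresponding supremum of $\mathbb E\,\Phi(C)$ is infinite whenever $c\ge d>1$.*

Appendix A gives the worst case for each individual spectrum, up to constants.

The proofs use three lemmas. The first follows from known formulas for the expected Nyström residual [6, 10, 13]. We include a short derivation.

**Lemma 3.** *If $C\sim c\text{-DPP}(K)$, then $\mathbb E\,\Delta_C(K)\preceq\rho_cI$. If $C\sim\mathrm{DPP}(M)$, then $\mathbb E\,\Delta_C(M)\preceq I$.*

*Proof.* For PSD $M$, any matrix $Y$ and any $c\ge0$,

$$
\frac{d}{dt}\,e_{c+1}\big((I+tY)M\big)\Big|_{t=0}=\sum_{|C|=c}\det(M_{C,C})\operatorname{tr}\big(Y\Delta_C(M)\big).
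$$

By linearity it suffices to check this when $I+tY$ adds $t$ times row $i$ to row $j$. The principal minor on $C\cup\{j\}$, with $j\notin C$, then has derivative $\det(M_{C,C})\Delta_C(M)_{ij}$ by the Schur complement formula. If $M_{C,C}$ is singular, both quantities vanish because the rows $M_{C,\cdot}$ are dependent. Sets $C$ containing $j$ contribute zero to the right side.

Now take $Y=ww^\top$. In an eigenbasis of $M$, with eigenvalues $\mu_i$, the left side is

$$\sum_{|S|=c+1}\|w_S\|^2\prod_{i\in S}\mu_i\le e_{c+1}(M)\|w\|^2.$$

Hence $\sum_{|C|=c}\det(M_{C,C})\Delta_C(M)\preceq e_{c+1}(M)I$. Dividing by $e_c(M)$ gives the first claim. Summing over $c$ and dividing by $\det(I+M)$ gives the second. ∎

**Lemma 4.** *We have $\rho_c\le t_c$. If $c\ge d$, then $t_c/g\le(d-d_2)/(c-d_2)\le d/c$.*

*Proof.* By (F1), $e_{c+1}(K)t_c^{-c-1}\le e_c(K)t_c^{-c}$, which is the first claim. Put $\eta=t_c/g$. Convexity of $x\mapsto1/x$ gives

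$$
c=\sum_i\frac{s_i}{s_i+(1-s_i)\eta}\le\sum_is_i\Big(s_i+\frac{1-s_i}{\eta}\Big)=d_2+\frac{d-d_2}{\eta}.
$$

Rearranging and using $d_2<d\le c$ proves the second claim. ∎

The third lemma is deterministic. Part (a) is the resolvent estimate used in [1, 17]. Part (b) controls the risk by the residual of

$$L=K^2+gK,$$

whose submatrix $L_{C,C}$ is the matrix of the Nyström normal equations.

**Lemma 5.** *For each problem there are vectors $w,v$ of norm at most one such that, for every $C$,*

* *(a)* $\sqrt{\Phi(C)}\le 1+\|\Delta_C(K)w\|/g$;
* *(b)* $\Phi(C)\le 1+\big(2\,w^\top\Delta_C(L)w+v^\top\Delta_C(L)v\big)/g^2$;
* *(c)* $\Delta_C(L)\preceq\Delta_C(K)^2+g\,\Delta_C(K)$.

*Proof.* If $z=0$, then $\Phi\le1$ and (a) and (b) are immediate. Otherwise, scale $z$ and $\sigma$ together so that $w=(K+gI)^{-1}z$ has norm one. Put $v=g(K+gI)^{-1}w$ and $u=(\tilde K+gI)^{-1}z$. Since the variance does not increase, $\Phi\le\max\{1,\|u\|^2\}$. Part (a) follows from

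$$u=w+(\tilde K+gI)^{-1}\Delta_C(K)w.$$

For (b), let $\beta$ minimize (2.1) for $L$ and $w$, and put $r=w-\beta$. Consider

$$u'=w+Kr/g=\beta+(K+gI)r/g .$$

We have $\tilde K\beta=K\beta$, because $\beta$ is supported on $C$. We also have $\tilde K(K+gI)r=0$, because $K_{C,\cdot}(K+gI)r=(Lr)_C=0$. Thus $(\tilde K+gI)u'=K\beta+gw+Kr=z$, so $u=u'$. Since $gKw=Lv$ and $K^2\preceq L$,

$$
g^2(\|u\|^2-1)=2v^\top Lr+\|Kr\|^2\le 2v^\top\Delta_C(L)w+w^\top\Delta_C(L)w .
$$

Now apply $2v^\top\Delta w\le v^\top\Delta v+w^\top\Delta w$ with $\Delta=\Delta_C(L)$.

For (c), take any vector $x$, let $\beta$ minimize (2.1) for $K$ and $x$, and put $r=x-\beta$. Then

$$x^\top\Delta_C(L)x\le r^\top Lr=\|\Delta_C(K)x\|^2+g\,x^\top\Delta_C(K)x.\qquad∎$$

*Proof (Thm. 1).* Write $\Delta=\Delta_C(K)$ and $\rho=\rho_c$. We have $\Delta=K^{1/2}QK^{1/2}$ for an orthogonal projector $Q$. For $\tau>0$, the inequality $K\preceq\tau I+(K-\tau I)_+$ gives

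$$
\|\Delta\|=\|QKQ\|\le\tau+\sum_{\lambda_i>\tau}(\lambda_i-\tau)\,u_i^\top Qu_i=\tau+\sum_{\lambda_i>\tau}\Big(1-\frac\tau{\lambda_i}\Big)u_i^\top\Delta u_i .
$$

By Lemma 3,

$$
\mathbb E(\|\Delta\|-\tau)_+\le\rho\sum_{\lambda_i>\tau}(1-\tau/\lambda_i).\tag{3.1}
$$

Take $\tau=2g$. Then $1-2g/\lambda_i=3-2/s_i\le s_i^2$, because $(s_i-1)^2(s_i+2)\ge0$. Therefore $\mathbb E(\|\Delta\|-2g)_+\le d_2\rho$.

Fix $x>0$ and let $\mathcal E$ be the event $\|\Delta\|>(2+x)g$. Outside $\mathcal E$, Lemma 5(c) gives $\Delta_C(L)\preceq(3+x)g\Delta$. Lemma 5(b) and $\sqrt{1+a}\le1+a/2$ then give

$$
\sqrt\Phi-1\le\frac{3+x}{2g}\big(2w^\top\Delta w+v^\top\Delta v\big).
$$

The right side is nonnegative and has expectation at most $\frac32(3+x)\rho/g$.

On $\mathcal E$ we have $\|\Delta\|\le(1+2/x)(\|\Delta\|-2g)$. Since $\|\Delta w\|^2\le\|\Delta\|\,w^\top\Delta w$, Cauchy–Schwarz gives

$$
\mathbb E\big[\|\Delta w\|\mathbf 1_{\mathcal E}\big]\le\sqrt{\mathbb E\big[\|\Delta\|\mathbf 1_{\mathcal E}\big]\;\mathbb E\big[w^\top\Delta w\big]}\le\rho\sqrt{(1+2/x)d_2}\le\rho\,(1+1/x)\sqrt{d_2}.
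$$

Apply Lemma 5(a) on $\mathcal E$, add the two contributions, and choose $x=d_2^{1/4}$. The bound on $\rho/g$ is Lemma 4. ∎

*Proof (Thm. 2).* The function $\sqrt x\,(d-x)$ increases up to $x=d/3$, where it attains its maximum $\frac{2}{3\sqrt3}d^{3/2}$. So the supremum defining $\psi$ may be restricted to $x\ge d/3$, and

$$
\frac{2}{3\sqrt3}\frac{d^{3/2}}{c}\le\psi(c,d)\le\frac{2}{3\sqrt3}\frac{d^{3/2}}{c-d}.\tag{3.2}
$$

Theorem 1 gives $W\le\psi+(3d^{1/4}+5)d/c$. Together with (3.2), this proves the upper bound.

For the lower bound, fix integers $1\le k<d$ and $n>c$. Take $k$ clusters of $m$ identical points, together with $n$ isolated points:

$$K=(I_k\otimes J_m)\oplus I_n,\qquad g=\frac n{d-k}.$$

The effective dimension is less than $k+n/g=d$. Let $z$ be the indicator of the clustered points, and let $\sigma=0$.

A sample contains at most one point of each cluster. It misses exactly $j$ clusters with probability

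$$p_j\propto\binom kj m^{k-j}\binom n{c-k+j},$$

and in that case

$$\Phi=\frac{k-j}{k}+\frac jk\Big(1+\frac mg\Big)^2\ge1 .$$

As $m\to\infty$, we have $mp_1\to k(n-c+k)/(c-k+1)$, while $\sqrt\Phi/m\to1/(g\sqrt k)$ for $j=1$. Hence $\mathbb E\,\Phi\to\infty$. Letting $m\to\infty$ and then $n\to\infty$ also gives

$$
W(c,d)\ge\frac{\sqrt k\,(d-k)}{c-k+1}.
$$

Given $x\in[d/3,d)$, choose $k=\lfloor x-\sqrt d\rfloor$. Then $\sqrt k=(1-O(d^{-1/2}))\sqrt x$ and $c-k\ge\sqrt d$. Also $\frac{d-k}{c-k}\ge\frac{d-x}{c-x}$, since $c\ge d$. Thus $W\ge(1-O(d^{-1/2}))\psi$. The landmark count follows from (3.2). ∎

**Remarks.** The example explains the exponent. The isolated points absorb most of the budget, so some cluster is missed with probability about $k\rho_c/m$. A miss multiplies the root risk by about $m/(g\sqrt k)$. The product $\sqrt k\,\rho_c/g$ does not depend on the cluster size.

These matrices are limits of Gaussian kernel matrices on the real line, as the distinct locations move apart. By continuity, Theorem 2 therefore also holds when the supremum is restricted to Gaussian kernels and $\sigma>0$.

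## 4 Failure with High Probability

The preceding example uses a rare event and very little noise. The next one has the same threshold without either feature. It also applies to every method of fitting a predictor on the selected landmarks.

**Theorem 6.** *Let $t,m,c$ be positive integers with $m\le c\le m^{3/2}/(64t^2)$. There is a problem with unit diagonal and $m\le d\le2m$ that has the following properties.*

1. *Full regression has risk at most $3\|z\|^2/(t^2N)$. No other choice of $\gamma$ lowers the risk by more than a factor $24$.*
2. *With probability at least $1-2^{-t}$ over $C\sim c\text{-DPP}(K)$,*
$$\min_\alpha\|K_{\cdot,C}\,\alpha-z\|^2\ge\frac{t}{t+1}\|z\|^2 .$$
3. *For $0<\delta<1$, a set of $\lceil2m\log(m/\delta)\rceil$ independent uniform landmarks has $\Phi\le1$ with probability at least $1-\delta$.*

*Proof.* Put $\theta=m^{-1/2}$ and

$$G=\kappa\Big(I_m-\frac{1-\theta}{m}J_m\Big),$$

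where $\kappa\in[1,2]$ makes the diagonal equal to one. Set

$$
n=\lceil tc\sqrt m\rceil,\qquad K=(G\otimes J_n)\oplus I_{mc},\qquad g=c,\qquad\sigma^2=n/t^2 .
$$

Let $z$ be the indicator of the first $mn$ points, which form $m$ clusters of size $n$.

The nonzero eigenvalues of the first block are $\kappa n$, with multiplicity $m-1$, and $\theta\kappa n\ge tg$, with eigenvector $z$. Each of the two blocks therefore contributes between $m/2$ and $m$ to $d$.

**Part 1.** The bias is at most $\|z\|^2/(t^2N)$, and the variance is at most $\sigma^2d/N\le2\|z\|^2/(t^2N)$. For another regularizer $g'\le\kappa n$, the variance is at least $\sigma^2(m-1)/(4N)\ge\|z\|^2/(8t^2N)$. For $g'>\kappa n$, the bias is at least $\|z\|^2/(4N)$.

**Part 2.** A principal minor of $G$ of order $m-j$ equals $\kappa^{m-j}(\theta+(1-\theta)j/m)$. The probability of missing exactly $j$ clusters is thus

$$
p_j\propto\binom mj(\kappa n)^{m-j}\Big(\theta+\frac{(1-\theta)j}m\Big)\binom{mc}{c-m+j}.
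$$

The hypothesis implies $2t\le m/2$. For $j<2t$, using $n\le2tc\sqrt m$, we get

$$
\frac{p_{j+1}}{p_j}\ge\frac{m-j}{j+1}\cdot\frac1{\kappa n}\cdot\frac{mc-c+m-j}{c-m+j+1}\ge\frac{m}{4t}\cdot\frac1{2n}\cdot\frac m2\ge\frac{m^{3/2}}{32t^2c}\ge2 .
$$

Hence $\sum_{j<t}p_j\le\sum_{j<t}2^{j-2t}<2^{-t}$.

Suppose that the set $S$ of missed clusters has size $j\ge t$, and define

$$a=\kappa G^{-1}\mathbf 1_S=\Big(\mathbf 1_S-\frac jm\mathbf 1\Big)+\frac{j}{m\theta}\mathbf 1 .$$

Since $Ga$ vanishes outside $S$, the vector $(a\otimes\mathbf 1_n,0)$ is orthogonal to every selected column. We have $\mathbf 1^\top a=j\sqrt m$ and $\|a\|^2=j(1-j/m)+j^2$. The squared cosine of its angle with $z$ is therefore

$$\frac{(\mathbf 1^\top a)^2}{m\|a\|^2}\ge\frac j{j+1}\ge\frac t{t+1}.$$

Projecting $K_{\cdot,C}\,\alpha-z$ onto this vector proves the claim.

**Part 3.** Each cluster holds at least a fraction $1/(2m)$ of the points. By a union bound, all clusters are hit with probability at least $1-\delta$. On that event $\tilde K$ reproduces the first block, so the bias is unchanged and the variance is no larger. ∎

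**Remarks.** If $c=o(m^{3/2})$, we can let $t\to\infty$. The relative error of full regression then tends to zero, while the span of the DPP landmarks becomes orthogonal to the signal in probability. The isolated points that cause this are a fraction at most $1/(t\sqrt m)$ of the data.

## 5 Two Independent DPP Samples

We now draw two independent samples and use their union as the landmark set. The sampler and the regression estimator are unchanged.

**Theorem 7 (Two samples).** *Let $C_1\sim c_1\text{-DPP}(K)$ and $C_2\sim c_2\text{-DPP}(K)$ be independent, with $c_1,c_2\ge2d$. Put $c=c_1+c_2$. Then*

$$
\mathbb E\,\Phi(C_1\cup C_2)\le1+\frac{12\,d}{c}.
$$

*For independent samples from $\mathrm{DPP}(K/t_{c_1})$ and $\mathrm{DPP}(K/t_{c_2})$, whose expected sizes are $c_1$ and $c_2$, the constant $12$ improves to $3$.*

*Conversely, for every $d>0$ and every integer $c\ge d$, there is a problem of effective dimension $d$ on which every set of at most $c$ landmarks has $\Phi\ge1+d/(2c)$.*

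Lemmas 3 and 5(b) show that a DPP built from $L=K^2+gK$ would give good landmarks. The next theorem finds a DPP of this form inside the union, so $K^2$ never has to be computed.

**Theorem 8 (Superposition).** *Let $K$ be PSD and $a,b>0$. Independent samples $T_1\sim\mathrm{DPP}(aK)$ and $T_2\sim\mathrm{DPP}(bK)$ can be coupled with*

$$D\sim\mathrm{DPP}\big((a+b)K+abK^2\big)$$

*so that $T_1\cap T_2\subseteq D\subseteq T_1\cup T_2$ almost surely. If $T_1$ and $T_2$ have marginal kernels $P_1$ and $P_2$, then $D$ has marginal kernel $P_1+P_2-P_1P_2$.*

*Proof.* Let $X=\operatorname{diag}(x_1,\dots,x_N)$, write $x^S=\prod_{i\in S}x_i$, and put

$$M(x)=(a+b)K+ab\,KXK .$$

Then $(I+aXK)(I+bXK)=I+XM(x)$. Taking determinants and expanding the right side in principal minors gives

$$
\det(I+aXK)\det(I+bXK)=\sum_{D\subseteq[N]}x^D\det M(x)_{D,D}.\tag{5.1}
$$

We can write $M(x)=Z\,(I\oplus X)\,Z^\top$ with the $N\times2N$ matrix $Z=[\sqrt{a+b}\,K^{1/2},\ \sqrt{ab}\,K]$. By Cauchy–Binet,

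$$
\det M(x)_{D,D}=\sum_{D'\subseteq[N]}\omega(D,D')\,x^{D'},\tag{5.2}
$$

where each $\omega(D,D')$ is a sum of squared minors of $Z$, and so is nonnegative.

Draw a pair $(D,D')$ with probability proportional to $\omega$. Setting $x=\mathbf 1$ in (5.2) shows that $D\sim\mathrm{DPP}(M(\mathbf 1))$. Dividing (5.1) by its value at $x=\mathbf 1$ gives

$$\mathbb E\big[x^{T_1}x^{T_2}\big]=\mathbb E\big[x^Dx^{D'}\big].$$

Thus the vectors $\mathbf 1_{T_1}+\mathbf 1_{T_2}$ and $\mathbf 1_D+\mathbf 1_{D'}$ have the same law.

Given $(T_1,T_2)$, draw $(D,D')$ from its conditional law given that these two vectors agree. This preserves the law of $D$ and gives both inclusions. The formula for the marginal kernel follows from $I+M(\mathbf 1)=(I+aK)(I+bK)$. ∎

*Proof (Thm. 7).* Put $\tau_i=t_{c_i}$. By Lemma 4, $\tau_i\le gd/c_i$, so

$$\tau_1+\tau_2\le g,\qquad\frac1{\tau_1}+\frac1{\tau_2}\ge\frac c{gd}.$$

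Let $T_i\sim\mathrm{DPP}(K/\tau_i)$ be independent. By Theorem 8, their union contains a sample $D\sim\mathrm{DPP}(M)$ with

$$M=\frac{K^2+(\tau_1+\tau_2)K}{\tau_1\tau_2}.$$

The two inequalities above give

$$
L\preceq\frac g{\tau_1+\tau_2}\big(K^2+(\tau_1+\tau_2)K\big)=\frac{g}{1/\tau_1+1/\tau_2}\,M\preceq\frac{g^2d}{c}\,M .
$$

By monotonicity of the residual and Lemma 3,

$$
\mathbb E\,\Delta_{T_1\cup T_2}(L)\preceq\mathbb E\,\Delta_D(L)\preceq\frac{g^2d}c\,\mathbb E\,\Delta_D(M)\preceq\frac{g^2d}c\,I.\tag{5.3}
$$

Lemma 5(b) now gives the bound $1+3d/c$ for samples of random size.

For fixed sizes, (F1) shows that each event $|T_i|\le c_i$ has probability at least $1/2$. Conditioned on this event, $T_i$ is a mixture of $j$-DPPs with $j\le c_i$. By (F2) it can be coupled inside $C_i$, and we do so independently for $i=1,2$. Since residuals are PSD,

$$
\mathbb E\,\Delta_{C_1\cup C_2}(L)\preceq\mathbb E\big[\Delta_{T_1\cup T_2}(L)\,\big|\,|T_1|\le c_1,\ |T_2|\le c_2\big]\preceq4\,\mathbb E\,\Delta_{T_1\cup T_2}(L).
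$$

Together with (5.3) and Lemma 5(b), this gives $1+12d/c$.

For the converse, take $K=I_{2c}$, $g=2c/d-1$, $z=\mathbf 1$ and $\sigma=0$. The effective dimension is $d$. Any set of at most $c$ landmarks omits at least half of the points, so

$$\Phi\ge\tfrac12+\tfrac12(1+1/g)^2\ge1+1/g\ge1+\frac d{2c}.\qquad∎$$

**Remarks.** For $\varepsilon\le1$, two samples of size $\lceil6d/\varepsilon\rceil$ give $\mathbb E\,\Phi\le1+\varepsilon$. The sampler uses neither the labels nor $\gamma$, and the guarantee applies to each $\gamma$ with $2d\le\min(c_1,c_2)$. On the problem of Theorem 6, two samples of size $4m$ already give $\mathbb E\,\Phi\le4$.

Exact sampling is not needed. Suppose each of the two independent samples is within total variation distance $\delta'$ of its target. Markov's inequality, applied to the nonnegative term in Lemma 5(b), gives $\Phi\le1+12d/(c\delta)$ with probability at least $1-\delta-2\delta'$. Two independent runs of the swap chain therefore suffice. From a starting set of probability $\pi_0>0$, each run takes $O(cN\log\frac1{\delta'\pi_0})$ steps [2].

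Leverage score sampling retains two advantages. Its dependence on $1/\delta$ is logarithmic, and its guarantee holds on one event for all signals $z$ [19]. Theorem 7 holds for each fixed $z$.

## 6 Conclusion

We determined the worst-case number of determinantal landmarks for kernel ridge regression with a fixed design and white noise. One sample needs order $d^{3/2}/\varepsilon$ landmarks, with leading constant $2/(3\sqrt3)$. Two independent samples need order $d/\varepsilon$, which no selection rule improves in the worst case. The difference comes from an exact coupling: two independent DPPs together contain a third whose kernel is suited to the regression problem.

## A Bounds for a Given Spectrum

Fix the eigenvalues of $K$, the regularizer $g$, and an integer $c\ge d$. Write $\rho=\rho_c$, and let $h$ be the number of indices $j$ with $\lambda_j\ge j\rho$.

**Theorem 9.** *For $C\sim c\text{-DPP}(K)$, with the supremum taken over the eigenvectors of $K$, the signal and the noise level,*

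$$
\max\Big\{1,\ \frac{\sqrt h\,\rho}{2g}\Big\}\le\sup\,\mathbb E\sqrt{\Phi(C)}\le1+\frac{\sqrt{2h+1}\,\rho}{g}.
$$

*Proof.* At most $h$ eigenvalues exceed $\tau=(h+1)\rho$, so (3.1) gives $\mathbb E\|\Delta_C(K)\|\le(2h+1)\rho$. Cauchy–Schwarz and Lemma 3 then give $\mathbb E\|\Delta_C(K)w\|\le\sqrt{2h+1}\,\rho$. Lemma 5(a) proves the upper bound.

For the lower bound, take $K$ diagonal and $\sigma=0$. Then $\Phi\ge1$ for every nonzero signal. Suppose $h\ge1$, and choose $z=(K+gI)\mathbf 1_{[h]}$. Let $\chi_i$ indicate the event $i\notin C$, and put $q_i=\mathbb E\chi_i$. Then

$$
\sqrt\Phi=\Big(\frac1h\sum_{i\le h}(1+\chi_i\lambda_i/g)^2\Big)^{1/2}\ge\frac1{g\sqrt h}\sum_{i\le h}\frac{\chi_i(\lambda_i+g)}{1+\sum_{j\le h,\,j\ne i}\chi_j},\tag{A.1}
$$

because the largest of the missed terms is at least their average.

Lemma 3 gives $\lambda_iq_i\le\rho$, so $q_i\le1/h$ for $i\le h$. For a lower bound on $q_i$, let $a_j$ be the $j$-th elementary symmetric polynomial of the eigenvalues other than $\lambda_i$. Newton's inequality $a_{c+1}a_{c-1}\le a_c^2$ gives

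$$
\rho=\frac{a_{c+1}+\lambda_ia_c}{a_c+\lambda_ia_{c-1}}\le\frac{a_c}{a_{c-1}}=\frac{\lambda_iq_i}{1-q_i}.
$$

Since $\rho\le g$ by Lemma 4, it follows that $q_i(\lambda_i+g)\ge q_i(\lambda_i+\rho)\ge\rho$.

By (F2), conditioned on $\chi_i=1$, the $i$-th denominator in (A.1) has mean at most $2$. Jensen's inequality shows that each of the $h$ summands has expectation at least $\rho/2$. ∎

For example, let $\lambda_j=j^{-\alpha}$ with fixed $\alpha>1$, and let $1\le d\le c\le N/2$. The trace identity $(c+1)\rho=\mathbb E\operatorname{tr}\Delta_C(K)\ge\sum_{j>c}\lambda_j$ and the bound $\rho\le\sum_{j>k}\lambda_j/(c+1-k)$ of [15], with $k=\lceil c/2\rceil$, give $\rho\asymp c^{-\alpha}$. Also $g\asymp d^{-\alpha}$ and $h+1\asymp c^{\alpha/(\alpha+1)}$. With the worst eigenvectors, one sample therefore has a bounded expected root risk ratio exactly when $c\gtrsim d^{\,1+1/(2\alpha+1)}$. By Theorem 7, two samples need only $c\gtrsim d$.
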